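# A short proof of the Chvátal-rank bound for clique family inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pêcher and Wagler proved that a clique family inequality $(\mathcal Q,p)$ has Chvátal-rank at most $\min\{r,p-r\}$ with respect to the fractional stable set polytope, where $r=|\mathcal Q| \bmod p$. We show that the bounds $r$ and $p-r$ are mirror images of each other, and obtain both from one short induction that needs no multipliers. The proof also covers the mixed-integer rounding strengthening of these inequalities.

&nbsp;

Let $P\subseteq\mathbb R^n$ be compact and convex. Whenever $c^Tx\le b$ is valid for $P$ and $c$ is an integer vector, the integer points of $P$ also satisfy the *Chvátal-Gomory cut* $c^Tx\le\lfloor b\rfloor$ [2, 5]. The points of $P$ that survive all such cuts form a compact convex set $P'$. Starting from $P^0=P$ and setting $P^{t+1}=(P^t)'$ gives a decreasing sequence of sets, and the *Chvátal-rank* of an inequality is the least $t$ for which it holds on $P^t$.

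For a graph $G$ and a set $U$ of its nodes, write $x(U)=\sum_{v\in U}x_v$. The *fractional stable set polytope* $\mathrm{QSTAB}(G)$ consists of the vectors $x\ge0$ with $x(Q)\le1$ for every clique $Q$ of $G$. Its integer points are the incidence vectors of the stable sets, and their convex hull is the *stable set polytope* $\mathrm{STAB}(G)$. For graphs, Chvátal-ranks always refer to $P=\mathrm{QSTAB}(G)$.

Take a family $\mathcal Q$ of cliques of $G$ and an integer $p\ge1$, and define integers $\delta$, $r$ and $a$ by

$$|\mathcal Q|=p\delta+r,\qquad 0\le r<p,\qquad a=p-r.$$

Let $V_p$ be the set of nodes covered at least $p$ times by $\mathcal Q$, and $V_{p-1}$ the set of those covered exactly $p-1$ times. The *clique family inequality* $(\mathcal Q,p)$ is

$$a\,x(V_p)+(a-1)\,x(V_{p-1})\le a\delta. \tag{1}$$

Its validity for $\mathrm{STAB}(G)$ goes back to [1, 8]. It is a split cut [3], and Letchford and Ventura [6] strengthened it by mixed-integer rounding. These facts by themselves do not say how many rounds of Chvátal-Gomory cuts it requires.

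Pêcher and Wagler [9] showed that $\min\{r,p-r\}$ rounds suffice. They prove the bound $p-r$ by one induction, and the bound $r$, for $r<p-r$, by a second induction that draws on the first. In each, the step consists of solving a system of equations for two multipliers and evaluating the rounded right-hand side.

The purpose of this note is to remove the second induction and all of these computations. We pass through the same intermediate inequalities as [9], but in coordinates where a reflection $z\mapsto1-z$ exchanges the two chains and where each step is evident. The coordinates are the customary ones of mixed-integer rounding [7], and tilting an inequality by integer multiples of another is an old device in the theory of cutting planes, see [10]. The proof uses no result from these papers. We end with what the bound says about quasi-line graphs.

**Bounding the Chvátal-rank of clique family inequalities.** Call a function $h(x)=c^Tx-d$ *integral* if $c$ is an integer vector and $d$ an integer. We use rounding in the following form:

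$$\text{if $h$ is integral and $h<1$ on $P^t$, then $h\le0$ on $P^{t+1}$.} \tag{2}$$

Indeed, by compactness $c^Tx\le b$ holds on $P^t$ for some $b<d+1$, and then $\lfloor b\rfloor\le d$.

**Lemma 1** *Let $f,g$ be integral functions and $k,\ell\ge0$ integers such that*

$$f\le kg\qquad\text{and}\qquad f\le\ell(1-g)$$

*on $P$. Then $f\le(k-t)g$ on $P^t$ for $t=0,\dots,k$. In particular, $f\le0$ on $P^k$.*

**Proof:** The case $t=0$ is assumed. Suppose that the claim holds for some $t<k$, and put $h=f-(k-t-1)g$. On $P^t$ we have $h\le g$ by induction, so $h<1$ wherever $g<1$. Wherever $g\ge1$, we have $h\le f\le\ell(1-g)\le0$. Thus $h<1$ on all of $P^t$, and (2) gives $h\le0$ on $P^{t+1}$. $\square$

**Theorem 2** (Pêcher and Wagler [9]) *In every graph, the clique family inequality $(\mathcal Q,p)$ has Chvátal-rank at most $\min\{r,p-r\}$, and hence at most $p/2$. Moreover, for $1\le i\le p-r$, the inequality*

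$$i\,x(V_p)+(i-1)\,x(V_{p-1})\le i\delta \tag{3}$$

*has Chvátal-rank at most $i$.*

**Proof:** Consider the integral functions

$$y=x(V_{p-1}),\qquad z=x(V_p)+x(V_{p-1})-\delta,\qquad f=az-y,$$

so that (1) reads $f\le0$. On $\mathrm{QSTAB}(G)$ we have $x\ge0$ and therefore $p\,x(V_p)+(p-1)\,x(V_{p-1})\le\sum_{Q\in\mathcal Q}x(Q)\le p\delta+r$. Hence

$$y\ge0\qquad\text{and}\qquad pz-y\le r. \tag{4}$$

As $p=a+r$, these two inequalities are the same as

$$f\le az\qquad\text{and}\qquad f\le r(1-z).$$

Lemma 1 with $(g,k,\ell)=(z,a,r)$ gives $f\le0$ on $P^a$, and with $(g,k,\ell)=(1-z,r,a)$ it gives $f\le0$ on $P^r$. The first application also gives $f\le(a-i)z$ on $P^i$, that is, $iz-y\le0$, which is (3). $\square$

Theorem 2 contains Theorems 1 and 2 and Corollary 3 of [9]. Since rounding removes no integer point, it also proves that (1) is valid for $\mathrm{STAB}(G)$.

The rank bound for $az-y\le0$ used nothing about the integral functions $y$ and $z$ except (4). Another choice of $y$ and $z$ therefore handles the strengthening of (1) by mixed-integer rounding, an approach due to [6].

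**Corollary 3** *Write the number of cliques of $\mathcal Q$ containing the node $v$ as $pq_v+r_v$ with integers $q_v\ge0$ and $0\le r_v<p$. Then*

$$\sum_v\bigl(aq_v+\max\{0,r_v-r\}\bigr)x_v\le a\delta$$

*has Chvátal-rank at most $\min\{r,p-r\}$.*

**Proof:** Let $U=\{v:r_v>r\}$, and put

$$y=\sum_{v\in U}(p-r_v)x_v,\qquad z=\sum_v q_vx_v+x(U)-\delta.$$

The stated inequality is $az-y\le0$. On $\mathrm{QSTAB}(G)$ we have $y\ge0$ and

$$pz-y\le\sum_v(pq_v+r_v)x_v-p\delta=\sum_{Q\in\mathcal Q}x(Q)-p\delta\le r.$$

So (4) holds, and Lemma 1 applies as before. $\square$

**Application to quasi-line graphs.** A graph is *quasi-line* if every neighborhood can be covered by two cliques. Eisenbrand, Oriolo, Stauffer and Ventura [3] proved that the stable set polytope of such a graph $G$ has a description by nonnegativity constraints, clique constraints and clique family inequalities. By Theorem 2, we have $\mathrm{QSTAB}(G)^t=\mathrm{STAB}(G)$ as soon as $\min\{r,p-r\}\le t$ for all clique family inequalities in the description. In particular, one round is enough if each of them has $r\le1$ or $a=1$.

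Two examples of Giles and Trotter [4], both discussed in [9], show the two sides of the reflection. The first is a facet with $|\mathcal Q|=37$ and $p=8$, so that $a=3$ and $r=5$. Here $g=z$ is the better choice, and three rounds produce $z\le y$, then $2z\le y$, and finally the facet $3z\le y$. The second is a sequence of facets with $|\mathcal Q|=2m(m+2)+1$ and $p=m+2$ for $m\ge1$. Now $a=m+1$ is unbounded but $r=1$, so the choice $g=1-z$ reaches each of them in a single round.
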